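\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\DTML}{\texttt{DTML}}
\newcommand{\ITML}{\texttt{ITML}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Pause}{\mathrm{Pause}}
\newcommand{\Jump}{\mathrm{Jump}}
\newcommand{\Rules}{\mathrm{Rules}}
\newcommand{\Start}{\mathrm{Start}}
\newcommand{\Mark}{\mathrm{Mark}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Iterated Transfinite Modal Logic:\\ Undecidability between the Finite and $\aleph_\omega$}
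\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang's transfinite modal logic describes prior and posterior belief by comparing ordinal sums. Its satisfiable formulae have models with fewer than $\aleph_\omega$ worlds, which Wang proposes to regard as ``finite''. We ask whether these models still behave like finite ones when the box is iterated without bound. Since a bundle of boxes differs from a string of boxes in this logic, there are two iterations: belief at every stage of updating, and belief at every depth of nesting. For the logic with both, we classify satisfiability by the size of the models. It is \textsc{ExpTime}-complete over finite models. It is again \textsc{ExpTime}-complete over all models meeting the regularity assumption of the semantics, where $\aleph_\omega$ worlds always suffice and are sometimes necessary. In between it is undecidable: over models of size at most $\aleph_k$, for each $k\in\omega$, and over models smaller than $\aleph_\omega$, the valid formulae are not even recursively enumerable.
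\end{abstract}

\section{Introduction}

Much of the interest of Bayesian reasoning lies in the long run. We want to know whether a belief will survive all future evidence, and not only the next piece. Transfinite modal logic, introduced by Wang~\cite{Wang}, gives a semi-quantitative account of a single update inside an ordinary Kripke model. The formula $\Box\phi$ says that almost all successors satisfy $\phi$, as measured by cardinality. The bundled modality $\boxbox\phi$, which we write $\Box^2\phi$, says that almost all walks of length two end in $\phi$, as measured by an ordinal logarithm. The first is read as prior belief and the second as posterior belief. Wang proves that every satisfiable formula of this language $\DTML$ has a model smaller than $\aleph_\omega$~\cite[Corollary~15]{Wang}, and calls this a ``finite'' model property, reading $\aleph_0,\aleph_1,\dots$ as rapidly growing natural numbers. Modalities $\Box^3,\Box^4,\dots$ for later stages are suggested there but not defined.

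The distinctive feature of this logic is that neither of $\Box^2\phi$ and $\Box\Box\phi$ implies the other. The Kleene star of normal modal logic therefore splits in two. One operator, $\A\phi$, asserts $\Box^n\phi$ for all $n\geqslant1$, so that the belief in $\phi$ is never given up. The other, $\C\phi$, closes $\phi$ under nesting of the modalities of $\DTML$, in the manner of common belief. Our question is: \emph{once both iterations are available, do Wang's ``finite'' models behave like finite models, like arbitrary models, or like neither?}

The answer is neither. For an infinite cardinal $\lambda$, consider satisfiability in models with fewer than $\lambda$ worlds, subject to the regularity assumption that the semantics needs. We prove that this problem is \textsc{ExpTime}-complete when $\lambda=\aleph_0$ or $\lambda>\aleph_\omega$, and undecidable when $\aleph_1\leqslant\lambda\leqslant\aleph_\omega$. Thus decidability is lost and then regained as the permitted size grows. In the middle range no recursive axiomatization exists, which is a counterpart of Trakhtenbrot's theorem~\cite{Trakhtenbrot} for Wang's notion of finiteness.

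Other modal logics of infinite size compare sets of immediate successors. Examples are the logic of the infinity diamond~\cite{BellasVenema}, modal logic with ``most''~\cite{FuZhao}, and modal logic with cardinality comparison~\cite{BenthemIcard}, for which completeness or decidability theorems are known. Quantification over a common length of walks appears, without cardinals, in temporal logic with synchronization~\cite{ChatterjeeDoyen}. It is also known that, over suitably chosen elementary classes of frames, either of general and finite satisfiability can be decidable while the other is not~\cite{MOW}. Here no such frame condition is imposed, both of those problems are decidable, and a bound on the infinite cardinals causes the undecidability. Our proof borrows two ideas. Numbers are stored as heights of trees, as in work of Dawar, Gr\"adel and Kreutzer~\cite{DGK}. Unreliable counters are made reliable by a fixed budget, as in Mayr's work on lossy counter machines~\cite{Mayr}. What we add is a way to compare heights through the ordinal semantics, and a way to reach the largest cardinal of a model without knowing which cardinal it is.

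Section~\ref{sec.not} fixes notation. Section~\ref{sec.ord} computes ordinal logarithms of sets of walks, and Section~\ref{sec.itml} uses them to define the logic. Section~\ref{sec.dec} treats finite and arbitrary models. Section~\ref{sec.fmp} shows that the ``finite'' model property fails. Section~\ref{sec.und} proves undecidability and completes the classification, and Section~\ref{sec.con} concludes.

\section{Notational Conventions}\label{sec.not}

We work in ZFC, with the following conventions.
\begin{itemize}
\item Sums, products and powers are ordinal operations. For $\alpha\geqslant1$, $\log_\kappa\alpha$ is the largest $\beta$ with $\kappa^\beta\leqslant\alpha$. We put $\log_\kappa0=-1$.
\item $\M=(S,R,V)$ is a Kripke model over countably infinitely many propositions, and $R(s)$ is the set of successors of $s$.
\item $W_n(s)$ is the set of walks $s=s_0Rs_1R\cdots Rs_n$ of length $n$ from $s$.
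\item An operator on subsets of $S$ is \emph{additive} if it preserves finite unions, including the empty union. Juxtaposition of operators denotes composition.
\item $\ext{\phi}$ is the set of worlds satisfying $\phi$.
\item $\Box^n$ is a single bundled modality with dual $\Diamond^n$, and $\Box=\Box^1$. A string of $n$ separate diamonds is written $\Diamond^{(n)}$.
\end{itemize}

\section{Ordinal Arithmetic of Walks}\label{sec.ord}

In this section $\kappa$ is an infinite regular cardinal. The first lemma is an elementary extension of~\cite[Theorem~8]{Wang} to all finite exponents.

\begin{lemma}\label{lm.sum}
Let $\beta\leqslant\kappa$ and $1\leqslant d<\omega$. Then $\sum_{i<\beta}\alpha_i\geqslant\kappa^d$ iff either $\alpha_i\geqslant\kappa^d$ for some $i$, or $\alpha_i\geqslant\kappa^{d-1}$ for $\kappa$ many $i$.
\end{lemma}
\begin{proof}
Each alternative clearly suffices. For the converse, note that for $e\in\omega$ a sum of $\eta<\kappa$ ordinals below $\kappa^e$ is below $\kappa^e$. This is trivial for $e=0$. For $e\geqslant1$, regularity bounds all summands by one $\kappa^{e-1}\cdot\gamma$ with $\gamma<\kappa$, and $\kappa^{e-1}\cdot\gamma\cdot\eta<\kappa^e$. Consequently a sum of length at most $\kappa$ of ordinals below $\kappa^e$ is at most $\kappa^e$.

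Suppose neither alternative holds. By regularity there is $\eta\leqslant\beta$ with $\eta<\kappa$ such that $\alpha_i<\kappa^{d-1}$ for all $i\geqslant\eta$. The first $\eta$ terms sum to less than $\kappa^d$, and the others to at most $\kappa^{d-1}$. So the total is below $\kappa^d$.
\end{proof}

\begin{definition}[Order Type of Walks]
Fix $s$ and $n$. For each walk from $s$ of length less than $n$, take those one-step extensions that are initial segments of members of $W_n(s)$, and enumerate them in the order type of their cardinality. Order $W_n(s)$ lexicographically by these enumerations. For $X\subseteq S$, let $o_n(s,X)$ be the order type of the set of walks that end in $X$.
\end{definition}

\begin{definition}[Rank]
For $X\subseteq S$ put
\[
EX=\{s:R(s)\cap X\neq\emptyset\},\qquad HX=\{s:|R(s)\cap X|\geqslant\kappa\}.
\]
A \emph{word} is a finite composition of $E$'s and $H$'s, and its \emph{weight} is the number of $H$'s. The \emph{rank} $\rk_n(s,X)$, relative to $\kappa$, is the largest weight of a word $O$ of length $n$ with $s\in OX$. It is $-1$ if there is no such word.
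\end{definition}

Words are additive, so $\rk_n(s,X\cup Y)=\max\{\rk_n(s,X),\rk_n(s,Y)\}$.

\begin{lemma}\label{lm.rank}
If $|W_n(s)|\leqslant\kappa$, then $\log_\kappa o_n(s,X)=\rk_n(s,X)$, whichever enumerations are chosen.
\end{lemma}
\begin{proof}
We show by induction on $n$ that $o_n(s,X)\geqslant\kappa^d$ iff $\rk_n(s,X)\geqslant d$, for all $d\in\omega$. For $d=0$ both sides say that some walk of length $n$ ends in $X$, so let $d\geqslant1$. For $n=0$ both sides fail.

The ordinal $o_{n+1}(s,X)$ is a sum of length at most $\kappa$ of the ordinals $o_n(t,X)$, where $t\in R(s)$ and $W_n(t)\neq\emptyset$. Each such $t$ has $|W_n(t)|\leqslant\kappa$. By Lemma~\ref{lm.sum} and the induction hypothesis, the sum reaches $\kappa^d$ iff some successor has rank at least $d$, or $\kappa$ many successors have rank at least $d-1$. In the second case one word serves for $\kappa$ many successors, as there are only finitely many words of length $n$. So the condition is equivalent to $\rk_{n+1}(s,X)\geqslant d$.
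\end{proof}

\section{Iterated Transfinite Modal Logic}\label{sec.itml}

\begin{assumption}[Regular Cardinality]\label{ass.reg}
From now on, in every model each $|W_n(s)|$ is finite or regular.
\end{assumption}

This is the form of~\cite[Assumption~1]{Wang} that the semantics uses. It holds automatically in models smaller than $\aleph_\omega$. It does not require $|S|$ itself to be regular.

\begin{definition}[Bundled Boxes]
For $n\geqslant1$ and $X\subseteq S$, let $s\in\Box^nX$ iff
\[
\begin{cases}
\log_\kappa o_n(s,X)>\log_\kappa o_n(s,S\setminus X), & \text{if }\kappa=|W_n(s)|\text{ is infinite},\\
\text{every walk in }W_n(s)\text{ ends in }X, & \text{otherwise.}
\end{cases}
\]
Put $\Diamond^nX=S\setminus\Box^n(S\setminus X)$.
\end{definition}

By Lemma~\ref{lm.rank} this does not depend on the enumerations. For $n=1,2$ it is Wang's semantics of $\Box$ and $\boxbox$, with the comparison of ordinals expressed by logarithms as in~\cite[Theorem~5]{Wang}.

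\begin{proposition}\label{pro.basic}
Let $n\geqslant1$.
\begin{enumerate}
\item[(a)] Let $\kappa$ be infinite regular and $|W_n(s)|\leqslant\kappa$. Then $|W_n(s)|=\kappa$ iff $\rk_n(s,S)\geqslant1$. In that case $s\in\Diamond^nX$ iff $\rk_n(s,X)=\rk_n(s,S)$.
\item[(b)] $\Diamond^n$ is additive, $\Diamond^nX\subseteq E^nX$, and $\Diamond^nS=E^nS$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from Lemma~\ref{lm.rank}, since $\rk_n(s,S)$ is the larger of $\rk_n(s,X)$ and $\rk_n(s,S\setminus X)$. Part (b) follows from (a) at worlds with $W_n(s)$ infinite. At the other worlds $\Diamond^n$ agrees with $E^n$.
\end{proof}

\begin{definition}[Language and Semantics of $\ITML$]
The formulae of $\ITML$ are given by
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\Box\phi\mid\Box^2\phi\mid\A\phi\mid\C\phi .
\]
Propositions and connectives are interpreted as usual, $\ext{\Box^n\phi}=\Box^n\ext{\phi}$, and
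\[
\ext{\A\phi}=\bigcap_{n\geqslant1}\Box^n\ext{\phi},\qquad
\ext{\C\phi}=\bigcup\{X:X\subseteq\ext{\phi}\cap\Box X\cap\Box^2X\}.
\]
\end{definition}

The clause for $\C$ is the usual fixed-point definition of common belief (cf.~\cite{MondererSamet}). Since the boxes are monotone, it validates
\begin{equation}\label{eq.fix}
\C\phi\leftrightarrow\phi\land\Box\C\phi\land\Box^2\C\phi .
\end{equation}
Truth is unchanged on passing to a generated submodel, because membership of $s$ in $\Box^nX$ depends only on the walks from $s$ and on which of them end in $X$.

All the models that we construct will have the following form.

\begin{definition}[Weighted Graph]
A \emph{weighted graph} is a countable directed graph of finite out-degrees, with a valuation on its vertices, in which each edge has a \emph{multiplicity} in $\{1\}\cup\{\aleph_n:n\in\omega\}$. Let $\lambda$ be the least infinite cardinal bounding the multiplicities. The \emph{expansion} of the graph has the worlds $(v,\xi)$, for vertices $v$ and $\xi<\lambda$, with the valuation of $v$. We put $(v,\xi)R(v',\xi')$ iff there is an edge from $v$ to $v'$ of multiplicity greater than $\xi'$.
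\end{definition}

\begin{lemma}\label{lm.exp}
An expansion satisfies Assumption~\ref{ass.reg} and has at most $\aleph_\omega$ worlds. Worlds over the same vertex satisfy the same formulae. If we identify a set $Y$ of vertices with the set of worlds over it, then $\rk_n(v,Y)$ is the largest number of edges of multiplicity at least $\kappa$ on a path of length $n$ from $v$ into $Y$, or $-1$ if there is no such path. (Paths may repeat vertices.)
\end{lemma}
\begin{proof}
There are finitely many paths of length $n$ from $v$, so $|W_n(v)|$ is finite or some $\aleph_k$ with $k\in\omega$. Also $\lambda\leqslant\aleph_\omega$. Worlds over one vertex have the same valuation and the same successors, which with~\eqref{eq.fix} gives the second claim. Finally, $v\in EY$ iff an edge leads from $v$ into $Y$, and $v\in HY$ iff an edge of multiplicity at least $\kappa$ does. Induction on the length of a word gives the last claim.
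\end{proof}

\section{Finite Models and Arbitrary Models}\label{sec.dec}

We use the following facts about propositional dynamic logic (PDL)~\cite{FischerLadner,Pratt,HKT}. Every satisfiable formula has a finite model, satisfiability is in \textsc{ExpTime}, and it is \textsc{ExpTime}-hard already for formulae whose only modalities are $[a]$ and $[a^*]$, for one atomic program $a$.

\begin{proposition}\label{pro.fin}
Satisfiability of $\ITML$ formulae in finite models is \textsc{ExpTime}-complete.
\end{proposition}
\begin{proof}
In a finite model every $W_n(s)$ is finite. So $\Box$, $\Box^2$, $\A$ and $\C$ mean $[a]$, $[a;a]$, $[a;a^*]$ and $[a^*]$, where $a$ denotes $R$.
\end{proof}

Arbitrary models are manageable for a different reason. Each stage can overrule all earlier ones by using a larger cardinal, so the stages become almost independent.

\begin{definition}[Diagram]
A \emph{diagram} is a finite structure $(D,R_1,R_2,R_3,V)$ in which each point $w$ is of one of two kinds:
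\begin{itemize}
\item \emph{open}: $R_1(w)$, $R_2(w)$ and $R_3(w)$ are all non-empty;
\item \emph{terminal}: $R_2(w)=R_3(w)=\emptyset$, and $R_1(v)=\emptyset$ for every $v\in R_1(w)$.
\end{itemize}
In a diagram, $\Box$, $\Box^2$, $\A$ and $\C$ are interpreted as the ordinary boxes of $R_1$, $R_2$, $R_1\cup R_2\cup R_3$ and $(R_1\cup R_2)^*$.
\end{definition}

\begin{lemma}\label{lm.filt}
A formula that is satisfiable in a model is satisfiable in a diagram.
\end{lemma}
\begin{proof}
Let $\phi$ hold somewhere in $\M$. Partition $S$ into finitely many classes according to the truth values of $\Box\bot$, $\Box^2\bot$ and the subformulae of $\phi$. The classes, with the induced valuation, are the points. For $i=1,2$ put $TR_iT'$ iff $T$ meets $\Diamond^iT'$. Put $TR_3T'$ iff $T$ meets $\Diamond^nT'$ for some $n\geqslant2$. By Proposition~\ref{pro.basic}(b), a class satisfying $\Box^2\bot$ is terminal and every other class is open.

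Let $X$ be a union of classes. By additivity, $s\in\Box^nX$ iff every class $T'$ with $s\in\Diamond^nT'$ lies in $X$. Hence, for $i=1,2$, we have $T\subseteq\Box^iX$ iff all $R_i$-successors of $T$ lie in $X$. Likewise $T\subseteq\bigcap_n\Box^nX$ iff all $(R_1\cup R_2\cup R_3)$-successors of $T$ lie in $X$.

It follows by induction that a subformula holds at $T$ in the diagram iff it holds throughout $T$ in $\M$. Only the case $\C\psi$ needs comment. If $T\subseteq\ext{\C\psi}$, then by~\eqref{eq.fix} every class reachable from $T$ along $R_1\cup R_2$ lies in $\ext{\C\psi}\subseteq\ext{\psi}$. Conversely, if all these classes lie in $\ext{\psi}$, their union $X$ satisfies $X\subseteq\ext{\psi}\cap\Box X\cap\Box^2X$, so $T\subseteq\ext{\C\psi}$.
\end{proof}

\begin{lemma}\label{lm.real}
A formula that is satisfiable in a diagram is satisfiable in a model with at most $\aleph_\omega$ worlds.
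\end{lemma}
\begin{proof}
Write $R_n=R_3$ for $n>3$. Build a weighted graph from the points of the diagram as follows. A terminal point $w$ has edges of multiplicity $1$ to the members of $R_1(w)$. For an open point $w$, put $w_1=w$ and add new vertices $w_2,w_3,\dots$, at which all propositions are false. Give $w_n$ an edge of multiplicity $1$ to $w_{n+1}$, and an edge of multiplicity $\aleph_n$ to each member of $R_n(w)$.

We claim that in the expansion, for every point $w$, vertex set $Y$ and $n\geqslant1$,
\begin{equation}\label{eq.real}
w\in\Diamond^nY\iff R_n(w)\cap Y\neq\emptyset .
\end{equation}
This is clear for terminal $w$. Let $w$ be open, and consider a path of length $n$ from $w$ containing an edge of multiplicity $\aleph_m$ with $m\geqslant n$. That edge leaves a vertex $u_m$, which the path can reach only through $u_1,\dots,u_{m-1}$. So $m=n$, $u=w$, and the path is $w_1,\dots,w_n,v$ with $v\in R_n(w)$. Since $R_n(w)\neq\emptyset$, we get $|W_n(w)|=\aleph_n$. Relative to $\kappa=\aleph_n$, Lemma~\ref{lm.exp} shows that $\rk_n(w,Y)$ is $1$ if $Y$ meets $R_n(w)$, and at most $0$ otherwise. Now~\eqref{eq.real} follows from Proposition~\ref{pro.basic}(a).

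By induction, each point satisfies the same formulae in the diagram and in the expansion. For $\Box$, $\Box^2$ and $\A$ use~\eqref{eq.real}. For $\C$ argue as at the end of Lemma~\ref{lm.filt}, with $X$ the set of worlds over the points reachable along $R_1\cup R_2$.
\end{proof}

\begin{theorem}\label{th.all}
Every satisfiable $\ITML$ formula has a model with at most $\aleph_\omega$ worlds. Satisfiability of $\ITML$ formulae is \textsc{ExpTime}-complete.
\end{theorem}
\begin{proof}
Lemmas~\ref{lm.filt} and~\ref{lm.real} give the first claim, and show that satisfiability in models and in diagrams coincide. Diagram semantics is PDL semantics with three atomic programs $a_1,a_2,a_3$. The requirement that each reachable point be open or terminal is expressed by
\[
[(a_1\cup a_2\cup a_3)^*]\Bigl(\bigwedge_{i=1}^3\langle a_i\rangle\top\ \lor\ \bigl([a_2\cup a_3]\bot\land[a_1][a_1]\bot\bigr)\Bigr).
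\]
This gives the upper bound.

For hardness, let $\psi$ use only $[a]$ and $[a^*]$, and let $p$ be a fresh proposition. Obtain $\psi'$ by replacing $[a]$ with $\Box(p\to\cdot)$ and $[a^*]$ with $\C(p\to\cdot)$, and consider
\[
p\land\psi'\land\C\bigl(\Box^2\neg p\land(\neg p\to\Box\neg p)\bigr).
\]
Given a diagram for this formula, the $p$-points reachable along $R_1\cup R_2$, with the relation $R_1$, form a model of $\psi$. Conversely, take a finite model of $\psi$, call its relation $R_1$, and make $p$ true throughout. Add one $\neg p$-point that is an $R_1$-, $R_2$- and $R_3$-successor of every point, including itself. This is a diagram for the displayed formula.
\end{proof}

\section{Failure of the ``Finite'' Model Property}\label{sec.fmp}

In a model smaller than $\aleph_\omega$ the supply of cardinals runs out. From then on, an unwanted outcome can be kept improbable only by worlds that branch at the largest cardinal. The next lemma uses this to find such a world.

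\begin{lemma}\label{lm.top}
Let $\M$ be smaller than $\aleph_\omega$ and generated by $s$, and let $s\vDash\Diamond\top\land\A(\chi\land\neg\nu)$. Suppose that every $\chi$-world has a walk of length $1$, $2$ or $3$ to a $\nu$-world. Then there is an infinite regular $\kappa$ such that every world has at most $\kappa$ successors, and some world with exactly $\kappa$ successors satisfies $\chi\land\neg\Diamond\nu$.
\end{lemma}
\begin{proof}
If all $W_n(s)$ were finite, every world reached from $s$ by a walk of positive length would satisfy $\chi\land\neg\nu$. There is such a world, and it leads to a $\nu$-world, a contradiction. So some $W_n(s)$ is infinite. As $|S|<\aleph_\omega$, the cardinals $|W_n(s)|$ have a maximum $\kappa=|W_m(s)|$, which is regular. Every world is reachable from $s$, so it has at most $\kappa$ successors.

Put $d_n=\rk_n(s,S)$, so $d_m\geqslant1$. Since $s\in\Box^m\ext{\chi}$, some word $O$ of length $m$ and weight $d_m$ has $s\in O\ext{\chi}$. By additivity, $s\in OE^i\ext{\nu}$ for some $i\in\{1,2,3\}$. Hence $d_n\geqslant d_m$ for $m\leqslant n\leqslant m+i$. Since $s\notin\Diamond^{m+i}\ext{\nu}$, Proposition~\ref{pro.basic}(a) gives $d_{m+i}>d_m$. So $1\leqslant d_n<d_{n+1}$ for some $n\geqslant m$.

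A word of length $n+1$ witnessing $d_{n+1}$ has weight at most $d_n$ on its first $n$ letters. It is therefore of the form $O'H$, where $O'$ has weight $d_n$. Thus $s\in O'HS$. By Proposition~\ref{pro.basic}(a), $s\notin O'\ext{\neg\chi}$ and $s\notin O'H\ext{\nu}$. By additivity, some $t\in HS$ lies outside $\ext{\neg\chi}\cup H\ext{\nu}$. This world has $\kappa$ successors, fewer than $\kappa$ of which satisfy $\nu$. So $t\vDash\chi\land\neg\Diamond\nu$.
\end{proof}

\begin{example}\label{ex.moore}
Consider an agent who at every stage believes the Moore sentence ``$p$, but I do not believe it'':
\[
\Diamond\top\land\A(p\land\neg\Box p).
\]
This formula holds at $u$ in the diagram with $R_1=\{(u,v),(v,w)\}$, $R_2=R_3=\{(u,v)\}$ and $V(p)=\{v\}$. It has no model smaller than $\aleph_\omega$, since Lemma~\ref{lm.top} with $\chi=\Diamond\neg p$ and $\nu=\neg p$ would produce a world satisfying $\chi\land\neg\chi$. By Lemma~\ref{lm.real}, its smallest model has exactly $\aleph_\omega$ worlds. So the bound in Theorem~\ref{th.all} is sharp.
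\end{example}

\section{Undecidability over ``Finite'' Models}\label{sec.und}

\subsection{Heavy Worlds}\label{sub.heavy}

In this subsection $\kappa$ is infinite regular and every world has at most $\kappa$ successors, so that $|W_n(s)|\leqslant\kappa$ always. Call the worlds in $HS$ \emph{heavy}, and put $GX=HEX\cup EHX$. Proposition~\ref{pro.basic}(a) has two special cases that we use repeatedly.
\begin{itemize}
\item[(H1)] If $n\geqslant1$ and $s\in H^nS$, then $s\in\Diamond^nX$ iff $s\in H^nX$. In particular $H^nX\subseteq\Diamond^nX$.
\item[(H2)] If $O$ is a word of length $n\geqslant2$ with exactly one $E$, then $OX\setminus H^nS\subseteq\Diamond^nX$.
\end{itemize}

\begin{definition}[Step, Pause and Jump]
Fix propositions $q$ and $c$, and put
\begin{align*}
\Step(\phi)&=\Diamond\Diamond q\land\Box^2\neg q\land\Diamond^2c\land\Box(\Diamond c\to\phi),\\
\Pause&=\Box\Box\neg\Diamond q\land\Diamond^2\Diamond q,\\
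\Jump(\phi)&=\Pause\land\Diamond\Diamond\top\land\Box^2(\Diamond q\lor\phi)\land\A\neg q.
\end{align*}
\end{definition}

The $q$-worlds serve as decoys. They must exist and yet be improbable, which forces something else to outweigh them.

\begin{lemma}\label{lm.gadget}
\leavevmode
\begin{enumerate}
\item[(a)] If $s$ is heavy and $s\vDash\Step(\phi)$, then $s\in H(HS\cap\ext{\phi})$.
\item[(b)] If $s\vDash\Pause$, then $s\notin HHS$.
\item[(c)] If $s$ is heavy and $s\vDash\Jump(\phi)$, then $s\in G(HS\cap\ext{\phi})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (H1), $s\in HE\ext{q}$. Since $s\vDash\Box^2\neg q$, (H2) forces $s\in HHS$. By (H1) again, $s\in HH\ext{c}$ and $s\notin H\ext{\Diamond c\land\neg\phi}$. Now use additivity and the inclusion $H\ext{c}\subseteq\ext{\Diamond c\land\neg\phi}\cup(HS\cap\ext{\phi})$.

(b) Otherwise (H1) gives $s\in HH\ext{\Diamond q}\subseteq\ext{\Diamond\Diamond\Diamond q}$, against the first conjunct of $\Pause$.

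(c) We have $s\in HES$, and $s\notin HHS$ by (b). So $\rk_2(s,S)=1$, and $s\in\Diamond^2X$ iff $s\in GX$. This gives
\[
s\in GE\ext{q}\qquad\text{and}\qquad s\notin G\ext{\neg\Diamond q\land\neg\phi}.
\]
Thus $\rk_3(s,\ext{q})\geqslant1$. As $s\in\Box^3\ext{\neg q}$, it follows that $\rk_3(s,S)\geqslant2$. No word beginning with $HH$ can witness this, so $s\in GHS$. By (H2), $s\notin GH\ext{q}$. The claim now follows by additivity from
\[
HS\subseteq H\ext{q}\cup\ext{\neg\Diamond q\land\neg\phi}\cup(HS\cap\ext{\phi}).\qedhere
\]
\end{proof}

\subsection{Encoding Counter Machines}

A counter machine has finitely many states and transitions. A transition has a source, a target and one operation: it increments a counter, decrements a positive counter, or checks that a counter is zero. We say that $e'$ \emph{follows} $e$ if the source of $e'$ is the target of $e$. The problem whether a deterministic two-counter machine halts when started with empty counters is complete for the recursively enumerable sets~\cite{Minsky}.

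Let $M$ be such a machine. For later convenience, number its counters $2$ and $3$. Define $M^+$ by adding a counter $4$, which is incremented after every transition of $M$. On reaching the halting state, $M^+$ clears counters $2,3,4$ in turn, each by a decrementing loop that is left through a zero check. The last check leads back to the initial state.

\begin{lemma}\label{lm.machine}
$M$ halts iff $M^+$ has an infinite run with bounded counters, starting from some configuration.
\end{lemma}
\begin{proof}
If $M$ halts, the run of $M^+$ from the initial configuration is periodic. Conversely, a bounded run cannot simulate $M$ forever, because of counter $4$, and it cannot stay in a decrementing loop forever. So a bounded infinite run goes through the whole clearing procedure infinitely often. Between two consecutive clearings it performs a halting computation of $M$ from empty counters.
\end{proof}

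We shall store the counters in five \emph{registers} $r_1\geqslant\dots\geqslant r_5$, with counter $k$ equal to $r_k-r_{k+1}$. Suppose the transition $e$ operates on counter $k$ and changes it by $\epsilon\in\{-1,0,1\}$. Put
\[
\delta_1(e)=-(k-1)\epsilon,\qquad\delta_j(e)=\epsilon\ \ (2\leqslant j\leqslant k),\qquad\delta_j(e)=0\ \ (k<j\leqslant5).
\]
Here and in the rest of this section, arithmetic is that of the integers. Adding $\delta_j(e)$ to each $r_j$ changes the three counters as $e$ prescribes, and $\sum_j\delta_j(e)=0$. Let $K(e)$ consist of the triples $(j,j,\delta_j(e))$ for $1\leqslant j\leqslant5$, together with $(k+1,k,0)$ if $e$ is a zero check. A triple $(i,j,\delta)$ stands for the constraint that the new $r_j$ be at most the old $r_i$ plus $\delta$. Always $|\delta|\leqslant3$, and $|\delta|\leqslant1$ if $j\geqslant2$.

\begin{definition}[The Formula $\Phi_M$]
Besides $q$ and $c$, take propositions $z$, $p_{j,n}$ for $1\leqslant j\leqslant5$, and $t_{j,n,e}$ for $1\leqslant j\leqslant6$. Here $e$ is a transition of $M^+$, and the subscript $n$ is always read modulo $3$. Put
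\[
\Mark_{j,n,\delta}=p_{1,n}\land\Diamond^{(6+\delta)}p_{j,n}.
\]
Let $\Rules$ be the conjunction of the following finitely many formulae, where $j\leqslant5$ in (R1) and (R3), and $(i,j,\delta)\in K(e)$ in (R4):
\begin{align*}
t_{j,n,e}&\to p_{j,n}\land\Step(t_{j+1,n,e}),\tag{R1}\\
t_{6,n,e}&\to\Jump\Bigl(\bigvee_{e'\text{ follows }e}t_{1,n+1,e'}\Bigr),\tag{R2}\\
p_{j,n}&\to\Box\neg z\land\bigl(\Pause\lor(\Box^2\neg q\land\Box(p_{j,n}\lor\Box q))\bigr),\tag{R3}\\
t_{i,n,e}&\to\A\neg\Mark_{j,n+1,\delta}.\tag{R4}
\end{align*}
Finally put
\begin{align*}
\Start&=\Bigl(\bigvee_et_{1,0,e}\Bigr)\land\C\,\Rules\land\neg\A\neg z,\\
\nu&=q\lor\Start,\\
\chi&=\Diamond\nu\lor\Jump(\Start)\lor\Step(\Jump(\Start)),\\
\Phi_M&=\Diamond\top\land\A(\chi\land\neg\nu).
\end{align*}
\end{definition}

\begin{remark}
Up to an offset, register $j$ is the height of the tree of $\kappa$-fold branchings above a $t_{j,n,e}$-world. The next configuration lies behind a jump, which costs one factor of $\kappa$. Its worlds are therefore improbable for exactly as long as the present tree lasts. Rule (R4) demands that certain of them never become probable, and so it bounds the new height by the old one. Only upper bounds are obtained, so the registers may leak. But their sum is finite and never increases, so they leak only finitely often.
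\end{remark}

\subsection{From a Small Model to a Halting Computation}

\begin{proposition}\label{pro.sound}
If $\Phi_M$ has a model smaller than $\aleph_\omega$, then $M$ halts.
\end{proposition}
\begin{proof}
Pass to the submodel generated by a world satisfying $\Phi_M$. The three disjuncts of $\chi$ give walks to a $\nu$-world of lengths $1$, $3$ and $2$. So Lemma~\ref{lm.top} provides a cardinal $\kappa$ as in Subsection~\ref{sub.heavy}, and a heavy world satisfying $\Jump(\Start)$ or $\Step(\Jump(\Start))$. By Lemma~\ref{lm.gadget}, some heavy world $s$ satisfies $\Start$.

\emph{Ultrafilters.} To follow typical successors we use ultrafilters on $S$, in the manner of J\'onsson and Tarski~\cite{JonssonTarski}. Write $u\Vdash\phi$ for $\ext{\phi}\in u$. For additive $O$, write $u\xrightarrow{O}v$ if $OY\in u$ for all $Y\in v$. Whenever $OX\in u$, there is $v\ni X$ with $u\xrightarrow{O}v$. Indeed, the sets $Y$ with $OY\notin u$ form an ideal that omits $X$, and we take $v\ni X$ disjoint from this ideal. From (H1) and (H2) we get:
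\begin{itemize}
\item if $u\Vdash\Box\phi$ and $u\xrightarrow{H}v$, then $v\Vdash\phi$;
\item if $u\Vdash\Box^2\phi$ and $u\xrightarrow{H}v\xrightarrow{H}w$, then $w\Vdash\phi$;
\item if $u\Vdash\Box^2\phi$, $HHS\notin u$ and $u\xrightarrow{G}v$, then $v\Vdash\phi$.
\end{itemize}
By~\eqref{eq.fix}, the formula $\C\,\Rules$ therefore passes along every $H$-arrow, and along every $G$-arrow from an ultrafilter that omits $HHS$.

Let $u^0_1$ be the principal ultrafilter at $s$. Using (R1), (R2) and Lemma~\ref{lm.gadget}, choose recursively transitions $e_n$, each following the previous one, and ultrafilters
\[
u^n_1\xrightarrow{H}u^n_2\xrightarrow{H}\cdots\xrightarrow{H}u^n_6\xrightarrow{G}u^{n+1}_1\qquad(n\in\omega)
\]
such that $HS\in u^n_j$, $u^n_j\Vdash t_{j,n,e_n}\land\C\,\Rules$, and $HHS\notin u^n_6$. The sets $H^lS$ decrease as $l$ grows. Define
\[
r^n_j=j+\sup\{l:H^lS\in u^n_j\}\ \in\ \omega\cup\{\infty\}.
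\]
If $H^lS\in u^n_{j+1}$, then $H^{l+1}S\in u^n_j$. Hence $r^n_1\geqslant\dots\geqslant r^n_5\geqslant r^n_6=7$.

\emph{Claim 1. Let $j\leqslant5$, $l\geqslant1$ and $u^n_j=w_0\xrightarrow{H}\cdots\xrightarrow{H}w_l$. Then $w_k\Vdash p_{j,n}$ for all $k<l$, and $w_l\Vdash\neg z$.}

Every $w_k$ satisfies $\Rules$, and $w_0\Vdash p_{j,n}$ by (R1). Suppose $w_k\Vdash p_{j,n}$ and $k+2\leqslant l$. Then $HHS\in w_k$, so $w_k\Vdash\neg\Pause$ by Lemma~\ref{lm.gadget}(b). By (R3), $w_{k+2}\Vdash\neg q$ and $w_{k+1}\Vdash p_{j,n}\lor\Box q$. Hence $w_{k+1}\Vdash p_{j,n}$. Finally, (R3) at $w_{l-1}$ gives $w_l\Vdash\neg z$.

\emph{Claim 2. $r^0_1$ is finite.}

Since $s\vDash\neg\A\neg z$, we have $s\in\Diamond^l\ext{z}$ for some $l\geqslant1$. If $s\in H^lS$, then $s\in H^l\ext{z}$ by (H1). This gives a chain of $l$ many $H$-arrows from $u^0_1$ to an ultrafilter satisfying $z$, contrary to Claim~1.

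\emph{Claim 3. If $(i,j,\delta)\in K(e_n)$ and $r^n_i$ is finite, then $r^{n+1}_j\leqslant r^n_i+\delta$.}

Put $r=r^n_i$ and $l=r+\delta+1-j$. From $r\geqslant7$ and the bounds on $\delta$ we get $l\geqslant1$. If the claim fails, then $H^lS\in u^{n+1}_j$. So the chain $u^{n+1}_1,\dots,u^{n+1}_j$ extends by $l$ arrows to a chain
\[
w_0\xrightarrow{H}\cdots\xrightarrow{H}w_{r+\delta},\qquad w_0=u^{n+1}_1,\quad w_{j-1}=u^{n+1}_j.
\]
Claim~1, applied from $w_0$ and from $w_{j-1}$, gives $w_{r-7}\Vdash p_{1,n+1}$ and $w_{r+\delta-1}\Vdash p_{j,n+1}$. These ultrafilters are $6+\delta$ arrows apart, so $w_{r-7}\Vdash\Mark_{j,n+1,\delta}$. Following the arrows back to $u^n_i$, we obtain
\[
H^{6-i}\,G\,H^{r-7}\ext{\Mark_{j,n+1,\delta}}\in u^n_i .
\]
The displayed operator is the union of two words of length $r-i+1$, each with exactly one $E$. By the definition of $r$, $H^{r-i+1}S\notin u^n_i$. So (H2) gives $\Diamond^{r-i+1}\ext{\Mark_{j,n+1,\delta}}\in u^n_i$, contradicting (R4).

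\emph{The run.} By Claims~2 and~3, all $r^n_j$ are finite, and $r^{n+1}_j\leqslant r^n_j+\delta_j(e_n)$ for $j\leqslant5$. Since $\sum_j\delta_j(e_n)=0$, the natural number $r^n_1+\dots+r^n_5$ does not increase with $n$. It is therefore constant from some $n_0$ on. For $n\geqslant n_0$ all five inequalities must then be equalities.

For such $n$, the differences $r^n_k-r^n_{k+1}$ with $k=2,3,4$ are bounded natural numbers, and they change exactly as $e_n$ prescribes. If $e_n$ checks counter $k$ for zero, Claim~3 also gives $r^n_k=r^{n+1}_k\leqslant r^n_{k+1}$, so that counter is zero. Thus $(e_n)_{n\geqslant n_0}$ is a bounded infinite run of $M^+$. By Lemma~\ref{lm.machine}, $M$ halts.
\end{proof}

\subsection{From a Halting Computation to a Countable Model}

\begin{proposition}\label{pro.compl}
If $M$ halts, then $\Phi_M$ has a countable model.
\end{proposition}
\begin{proof}
Take a bounded infinite run of $M^+$ with transitions $e_n$, and let $y^n_k$ be the value of counter $k$ before $e_n$. Put
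\[
r^n_5=7,\qquad r^n_k=r^n_{k+1}+y^n_k\quad(k=4,3,2),\qquad r^n_1=N-r^n_2-r^n_3-r^n_4,
\]
where $N$ is so large that $r^n_1\geqslant r^n_2$ for all $n$. Then $r^{n+1}_j=r^n_i+\delta$ for every $(i,j,\delta)\in K(e_n)$.

\emph{The graph.} We define a weighted graph with \emph{thick} edges $\Rightarrow$ of multiplicity $\aleph_0$ and \emph{thin} edges $\to$ of multiplicity $1$. Its expansion is countable. There are four auxiliary vertices, with the edges
\[
x\Rightarrow d\to f,\qquad b\Rightarrow b,
\]
and three initial vertices, with the edges
\[
a_1\Rightarrow a_2\Rightarrow a_3\to v^0_1,\qquad a_1\Rightarrow a_1,\qquad a_1\Rightarrow d,\qquad a_2\to x.
\]
For each $n\in\omega$ there are vertices $v^n_1,\dots,v^n_7$, with the edges
\[
v^n_1\Rightarrow\cdots\Rightarrow v^n_7\to v^{n+1}_1,\qquad v^n_j\Rightarrow d\ \ (j\leqslant5),\qquad v^n_5\to b,\qquad v^n_6\to x.
\]
From each $v^n_j$ with $j\leqslant5$ there also starts a \emph{rod}, a path of $r^n_j-j$ thick edges through new vertices to a new dead end. \emph{Level $n$} consists of the $v^n_j$ and their rods.

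Let $q$ hold at $f$, let $z$ hold at $b$, and let $c$ hold at $a_3$ and all $v^n_j$. Let $t_{j,n,e_n}$ hold at $v^n_j$ for $j\leqslant6$. Let $p_{j,n}$ hold at $v^n_j,\dots,v^n_6$ and on their rods, except at the dead ends. No other propositions hold.

The longest thick path from $v^n_j$, for $j\leqslant5$, has length $r^n_j-j$. Every $p_{j,n}$-vertex of level $n$ is reached from $v^n_j$ by a unique path. That path is thick and can be prolonged by a thick edge, so its length is at most $r^n_j-j-1$.

Call a path \emph{best} if no path with the same start and length has fewer thin edges. By Lemma~\ref{lm.exp} and Proposition~\ref{pro.basic}(a), $v\in\Diamond^lY$ iff some best path of length $l$ from $v$ ends in $Y$. This remains true when no such path has a thick edge, since then $W_l(v)$ is finite and all paths of length $l$ are best.

\emph{Rules (R1) and (R2).} First, $\A\neg q$ holds at every vertex other than $x,d,f$. A path from such a vertex to $f$ ends in one of two ways.
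\begin{itemize}
\item It ends with $u\Rightarrow d\to f$, where $u$ is $a_1$ or some $v^n_j$ with $j\leqslant5$. But $u$ has a thick path of length $2$.
\item It ends with $u\to x\Rightarrow d\to f$, where $u$ is $a_2$ or some $v^n_6$. But $u$ has a path of length $3$ with only one thin edge.
\end{itemize}
In either case the path is not best.

For $j\leqslant5$, the vertex $v^n_j$ has thick paths to $d$ and $v^n_{j+2}$ of lengths $1$ and $2$, and $v^n_{j+1}$ is its only successor satisfying $\Diamond c$. So (R1) holds. The paths of length $2$ from $v^n_6$ are $v^n_6\Rightarrow v^n_7\to v^{n+1}_1$ and $v^n_6\to x\Rightarrow d$. Both are best, and $\Diamond q$ holds only at $d$. So $v^n_6\vDash\Jump(\phi)$ whenever $v^{n+1}_1\vDash\phi$, and (R2) holds.

\emph{Rule (R3).} Every $p_{j,n}$-vertex has a thick edge, and none of its thick edges leads to $b$. So it satisfies $\Box\neg z$. The vertices $v^n_6$ satisfy $\Pause$. The other $p_{j,n}$-vertices satisfy $\Box^2\neg q$, and their thick edges lead only to $p_{j,n}$-vertices, to $d$, or to dead ends. The last two kinds satisfy $\Box q$.

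\emph{Rule (R4).} Let $(i,j,\delta)\in K(e_n)$, and suppose that a best path of length $l$ from $v^n_i$ ends at a vertex satisfying $\Mark_{j,n+1,\delta}$. Following the route to $b$ gives paths of every length with at most one thin edge. So our path has at most one thin edge, and cannot go beyond level $n+1$. Its end satisfies $p_{1,n+1}$, so it ends in level $n+1$ and does have a thin edge.

The path extends by $6+\delta\leqslant9$ edges to a $p_{j,n+1}$-vertex. This vertex is in level $n+1$, since reaching level $n+4$ would mean crossing two whole levels of seven steps each. The extended path visits $v^{n+1}_j$ after $7-i+j$ steps. Therefore
\[
l+6+\delta\leqslant(7-i+j)+(r^{n+1}_j-j-1),
\]
that is, $l\leqslant r^{n+1}_j-\delta-i=r^n_i-i$. But then the rod at $v^n_i$ supplies a thick path of length $l$, so our path was not best.

\emph{The initial vertices.} We have shown that $\Rules$ holds everywhere, and hence so does $\C\,\Rules$. Thick paths from $v^0_1$ have bounded length, so for large $l$ some best path of length $l$ ends at $b$. Thus $v^0_1\vDash\Start$. As for $v^n_6$, it follows that $a_2\vDash\Jump(\Start)$. The vertex $a_1$ has thick paths to $d$ and $a_3$ of lengths $1$ and $2$, and $a_2$ is its only successor satisfying $\Diamond c$. So $a_1\vDash\Step(\Jump(\Start))$. Also $a_3$ and $d$ satisfy $\Diamond\nu$.

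Because of the loop at $a_1$, all best paths from $a_1$ are thick. They end at $a_1$, $a_2$, $a_3$ or $d$, each of which satisfies $\chi\land\neg\nu$. Hence $a_1\vDash\Phi_M$.
\end{proof}

\subsection{Classification by Size}

\begin{theorem}\label{th.main}
Let $\lambda$ be an infinite cardinal, and consider $\ITML$ over the models that satisfy Assumption~\ref{ass.reg} and have fewer than $\lambda$ worlds.
\begin{enumerate}
\item If $\lambda=\aleph_0$ or $\lambda>\aleph_\omega$, satisfiability is \textsc{ExpTime}-complete.
\item If $\aleph_1\leqslant\lambda\leqslant\aleph_\omega$, satisfiability is undecidable, and the set of valid formulae is not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Proposition~\ref{pro.fin} and Theorem~\ref{th.all}. For the second, $\Phi_M$ is computable from $M$. By Propositions~\ref{pro.sound} and~\ref{pro.compl}, it has a model smaller than $\lambda$ iff $M$ halts. So $\neg\Phi_M$ is valid over these models iff $M$ does not halt.
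\end{proof}

\begin{corollary}
No algorithm decides, given a satisfiable $\ITML$ formula, whether it has a model smaller than $\aleph_\omega$. The same holds for models of size at most $\aleph_k$, for each fixed $k\in\omega$.
\end{corollary}
\begin{proof}
Combined with the algorithm of Theorem~\ref{th.all}, such an algorithm would decide one of the problems in the second part of Theorem~\ref{th.main}.
\end{proof}

\section{Conclusions}\label{sec.con}

We have extended transfinite modal logic by the two iterations of its box, and determined for every infinite cardinal $\lambda$ whether satisfiability in models smaller than $\lambda$ is decidable. In a finite model no walk is ever negligible. With all the $\aleph_n$ available, each stage can make the walks favoured at earlier stages negligible. In between, the outcome is eventually decided by exponents of the largest cardinal, and these can record a computation. The models that Wang's theorem singles out as ``finite'' fall in this middle range.

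Two questions remain open here. Our reduction uses both $\A$ and $\C$, and we do not know whether $\DTML$ with $\A$ alone is decidable over countable models. We have also not determined the exact degree of unsolvability in the second part of Theorem~\ref{th.main}.

\end{document}
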